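# Exact Normalization and Penalty-Free Model Selection in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum description length principle chooses the number of communities of a stochastic block model (SBM) by maximizing the Normalized Maximum Likelihood (NML). The normalizing constant of this criterion has been regarded as intractable, and consistency has been known only after adding a penalty of order $k^3\log n$. We determine the normalizing constant up to a factor $1+o(1)$, uniformly over all numbers $k$ of communities, by a formula computable in cubic time. We then prove that the NML needs no penalty. Over the orders $k\le n-1$ it is strongly consistent, from dense networks down to large constant average degree. If $k=n$ is admitted, it fails for exactly one of the models considered, the uniform random graph. In dense networks with separated communities it remains consistent when their number grows linearly with $n$, where every BIC-type penalty fails.

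## 1 Introduction

The Stochastic Block Model of Holland et al. (1983) explains a network through a latent division of its nodes into communities. Fitting it requires a choice of their number, and likelihood-based methods make this choice by subtracting a penalty.

Wang and Bickel (2017) proved consistency of the maximum likelihood with a penalty of order $k^2n\log n$. Hu et al. (2020) used the profile likelihood with a penalty of order $n\log k+k^2\log n$. Cerqueira and Leonardi (2020) treated the integrated likelihood with a penalty of order $k^3\log n$. Recently, Cerqueira, Leonardi and Matias (2026) obtained the same order for the maximum likelihood, over all $k\le n$ and for any diverging average degree.

The minimum description length principle offers a criterion with no penalty to choose. It divides the maximum likelihood by its sum over all data sets. The logarithm of this sum is the minimax regret of the model (Shtarkov, 1987). Its asymptotics are known for regular models of fixed dimension (Rissanen, 1996) and for multinomial models of growing dimension (Orlitsky and Santhanam, 2004; Szpankowski and Weinberger, 2012). These results do not cover the SBM, which is singular and has dependent observations. Nor is consistency automatic: for Markov chains of unbounded order, the principle fails at the uniform source (Csiszár and Shields, 2000).

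The closest work to ours is that of Cerqueira and Baptistão (2026). They bound the normalizing constant of the SBM from above, and prove that the NML is strongly consistent once a penalty of order $k^3\log n$ is added. They regard this constant, and that of the Normalized Maximum Complete Likelihood (NMCL), as intractable. They therefore turn to the decomposed criterion of Yamanishi et al. (2019), for which they use a penalty linear in $n$.

In this work we analyze the NML itself and obtain three results.

1. Its normalizing constant is asymptotic to that of the NMCL divided by $k!$, uniformly in $1\le k\le n$. It can be evaluated to this accuracy in $O(n^3)$ operations. We also find its value for $k>n$, which gives the minimax regret of the class of all graphons.
2. The unpenalized NML is strongly consistent, even at large constant average degree. The only exception is that, on the uniform random graph, it selects $n$ communities if allowed to.
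3. In dense networks with separated communities, the same estimator is consistent with up to $\alpha n$ communities, for a constant $\alpha>0$.

Section 2 fixes the notation, and Section 3 states the theorems. Section 4 gives the computable formula, and Section 5 discusses the limits of the results. The theorems are proved in the Appendix.

## 2 Model

In the SBM with $k$ communities, the labels $Z_1,\dots,Z_n\in[k]$ are independent with law $\pi$. Given the labels, the entries $A_{il}$, $i<l$, of the adjacency matrix are independent Bernoulli$(P_{Z_iZ_l})$ variables. Here $P\in[0,1]^{k\times k}$ is symmetric.

For a labeling $z\in[k]^n$, let $x_a$ be the size of class $a$. A *cell* is an unordered pair $e=\{a,b\}$ of labels, with $a=b$ allowed. There are $p_k=k(k+1)/2$ cells. Cell $e$ contains $x_e$ pairs of nodes, where $x_e=x_ax_b$ if $a\ne b$ and $x_e=\binom{x_a}2$ otherwise. Of these pairs, $o_e$ are edges, and we put $\hat p_e=o_e/x_e$. Empty cells contribute a factor one to all products.

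The maximum likelihood and the maximum complete likelihood are
$$L_k(A)=\sup_{\pi,P}\sum_{z\in[k]^n}\mathbb P_{\pi,P}(A,z),$$
$$M(A,z)=\sup_{\pi,P}\mathbb P_{\pi,P}(A,z)=\prod_a\Big(\frac{x_a}n\Big)^{x_a}\prod_e\hat p_e^{\,o_e}(1-\hat p_e)^{x_e-o_e}.$$
The latter depends only on the partition $\sigma$ induced by $z$, so we also write $M(A,\sigma)$. The number of blocks of $\sigma$ is $|\sigma|$.

## 3 Model selection methods

Define
$$\mathcal C_{\rm NML}(n,k)=\sum_AL_k(A),\qquad \mathcal C_{\rm NMCL}(n,k)=\sum_A\sum_{z\in[k]^n}M(A,z),$$
and let $\mathrm{NML}_k(A)=L_k(A)/\mathcal C_{\rm NML}(n,k)$. Put
$$h(t)=\frac{t^te^{-t}}{t!},\qquad R(m)=\sum_{t=0}^m\frac{h(t)h(m-t)}{h(m)}.$$
Thus $R(m)$ is the normalizing constant for $m$ Bernoulli trials. Let $\mathcal X_k$ be the set of vectors of $k$ positive integers with sum $n$. Summing separately within each cell gives
$$V_k:=\sum_{|\sigma|=k}\sum_AM(A,\sigma)=\frac1{k!}\sum_{x\in\mathcal X_k}w(x),\qquad w(x)=\frac{\prod_ah(x_a)}{h(n)}\prod_eR(x_e).$$

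**Theorem 3.1.** *The following hold as $n\to\infty$.*

*(i) Uniformly in $1\le k\le n$,*
$$\mathcal C_{\rm NML}(n,k)\sim\frac{\mathcal C_{\rm NMCL}(n,k)}{k!}\sim V_k .$$

*(ii) For fixed $k$, with $D_k=(k(k+2)-1)/2$,*
$$\mathcal C_{\rm NML}(n,k)\sim\frac{(\pi/2)^{k(k+1)/4}\,\Gamma(k/2+1)^k}{k!\,2^{k/2}\,(2\pi)^{(k-1)/2}\,\Gamma(k(k+2)/2)}\;n^{D_k}.$$

*(iii) Uniformly in $k\ge n$, we have $\mathcal C_{\rm NML}(n,k)\sim2^{\binom n2}n^{-n}$. The same holds when the likelihood is maximized over all graphons.*

We now consider the estimator with no penalty,
$$\hat k_m(A)=\arg\max_{1\le k\le m}\mathrm{NML}_k(A),$$
with ties broken arbitrarily.

**Theorem 3.2.** *Let $\pi_0$ be a positive probability vector on $[k_0]$. Let $S_0$ be symmetric, with entries in $(0,1)$ and distinct rows. There is a constant $d_0=d_0(\pi_0,S_0)$ such that the following hold for the SBM with $P_0=\rho_nS_0$ and $d_0/n\le\rho_n\le1$.*

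*(i) We have $\mathbb P(\hat k_{n-1}\ne k_0)\le n^{-1.005}$. Hence $\hat k_{n-1}=k_0$ eventually almost surely.*

*(ii) Suppose that $\rho_n=1$ or $\rho_n\to0$. If the model is not $G(n,1/2)$, then $\hat k_n=k_0$ eventually almost surely. If it is $G(n,1/2)$, then $\mathbb P(\hat k_n=n)\to1$.*

The exception is a network counterpart of the example of Csiszár and Shields. It occurs because $\mathrm{NML}_n$ is asymptotically uniform.

Next we let the number of communities grow, and condition on the labels.

**Theorem 3.3.** *For every $\delta>0$ and $K\ge1$ there is $\alpha>0$ with the following property. Suppose that $k_0\to\infty$ and $k_0\le\alpha n$. Suppose that the community sizes $y_c$ of $Z$ lie in $[n/(Kk_0),\,Kn/k_0]$, and that*
$$\sum_cy_c\big((P_0)_{ac}-(P_0)_{bc}\big)^2\ge\delta n\qquad\text{for all }a\ne b.$$
*Then $\mathbb P(\hat k_n=k_0\mid Z)\to1$.*

The separation condition holds with high probability if, for example, the entries of $P_0$ on and above the diagonal are independent and uniform.

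The penalized criteria of Section 1 cannot reach this range. The gain in log-likelihood over one community is always less than $n^2$. A penalty of order $k^3\log n$ therefore excludes all $k\gg(n^2/\log n)^{1/3}$. Any fixed multiple of the BIC penalty excludes all $k\gg n/\sqrt{\log n}$. The NML instead charges about $\log(n/k)$ per parameter (Lemma A.3).

## 4 Computational properties of the NML

The sum defining $V_k$ can have exponentially many terms. The next result reduces it to one coefficient of a power of a polynomial.

Let $s=n/k$, and let $\bar x\in\mathcal X_k$ have all its entries in $\{\lfloor s\rfloor,\lfloor s\rfloor+1\}$. Put
$$\xi(u)=h(u)\,R\big(\tbinom u2\big)\,R(u^2)^{-1/2}\prod_{b=1}^kR(u\bar x_b).$$

**Proposition 4.1.** *Uniformly in $1\le k\le n$,*
$$\mathcal C_{\rm NML}(n,k)\sim\frac{\prod_{a,b=1}^kR(\bar x_a\bar x_b)^{-1/2}}{k!\,h(n)}\;[t^n]\Big(\sum_{u=1}^n\xi(u)t^u\Big)^k.\tag{4.1}$$

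The formula needs $O(n)$ values of $R$, each a sum of $O(n^2)$ terms, and $k$ convolutions of length $n$. Its cost is $O(n^3)$ arithmetic operations.

*Proof.* We use Lemmas A.1 and A.2. The right side of (4.1) equals $\sum_x\tilde w(x)/k!$, where $\tilde w(x)$ is the corresponding constant multiple of $\prod_a\xi(x_a)$. Put $\mu=\sum_a(\delta_{x_a}-\delta_{\bar x_a})$ and $\psi(m)=\log R(m)-\frac12\log m$. Since $\mu$ has total mass zero,
$$\Gamma(x):=\log\frac{w(x)}{\tilde w(x)}=\frac12\iint\psi(uv)\,d\mu(u)\,d\mu(v).$$
By Theorem 3.1, it suffices to show that $\Gamma\to0$ in probability under both normalized weights.

Both weights are regular in the sense of Lemma A.2. We may therefore restrict to $x\in[s/K,Ks]^k$ for an arbitrarily large constant $K$, on which the constants below may depend. Passing to subsequences leaves two cases.

*Case $s\to\infty$.* Put $E_a=(x_a-\lfloor s\rfloor)(x_a-\lfloor s\rfloor-1)\ge0$ and $E=\sum_aE_a\le Cks^2$. The measure $\mu$ annihilates affine functions. The error formula for linear interpolation therefore gives, for smooth $g$,
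$$\int g\,d\mu=\frac12\sum_ag''(u_a)E_a\qquad\text{for some }u_a\in[s/K,Ks].$$
By Lemma A.1, $\partial_u^2\psi(uv)=O(s^{-3})$ and $\partial_u^2\partial_v^2\psi(uv)=O(s^{-5})$ on this range. Hence
$$|\Gamma|\le CE^2s^{-5}\le CkEs^{-3}.$$
Now take $g=\log$ and use the decomposition (A.2). For either weight, the ratio of its values at $x$ and at $\bar x$ is at most $\exp(Ck-ckE/s^2)$.

At most $(2\sqrt E+2)^k$ vectors share a given value of $E$. So the probability that $E>s^{9/4}$ is at most
$$\sum_{E>s^{9/4}}\big(C\sqrt E\,e^{-cE/s^2}\big)^k\to0.$$
On the complementary event, $|\Gamma|\le Cs^{-1/2}$.

*Case $s$ bounded.* Now $k\to\infty$ and the sizes take finitely many values. If $x_a\ge x_b+2$, move one node from $a$ to $b$. By strict log-concavity of $R$, this multiplies each of at least $k-2$ factors $R(x_au)R(x_bu)$ by at least $1+c$. The product of the other factors changes by a bounded ratio. For fixed $a,b$ the move is injective. So $x$ is a permutation of $\bar x$, except with probability $Ck^2(1+c)^{-k}$. At such $x$ we have $\Gamma=0$. ∎

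## 5 Discussion

The normalization of the NML is explicit at every order, and it suffices for consistent model selection. Several questions remain.

We give no algorithm for the numerator $L_k(A)$, which is still a maximization of the marginal likelihood. The constant $d_0$ is not claimed to be the information-theoretic threshold, and Theorem 3.2 excludes entries of $S_0$ equal to zero or one. Theorem 3.3 concerns dense networks with well separated communities. Its point is that one untuned criterion handles both few and very many communities. Finally, Theorem 3.1 compares normalizing constants. It does not imply consistency of the unpenalized complete-likelihood criteria.

## A Proof of auxiliary results

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. In this appendix they are absolute. A probability is *negligible* if it is smaller than every fixed power of $1/n$.

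**Lemma A.1.** *The function $R$ extends to an increasing, strictly log-concave function on $(0,\infty)$. The ratio $R(m)/\sqrt m$ decreases to $\sqrt{\pi/2}$. Its logarithm $\psi(m)$ is a smooth function of $m^{-1/2}\in[0,1]$. In particular, $\sqrt{m+1}\le R(m)\le2\sqrt m$ for integers $m\ge1$.*

*Proof.* Abel's binomial identity gives
$$R(m)=\sum_{i=0}^m\frac{m!}{(m-i)!\,m^i}=\int_0^\infty(1+y/m)^me^{-y}\,dy.\tag{A.1}$$
The integrand increases with $m$ and is jointly log-concave in $(m,y)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Since $\log R$ is analytic and not affine, its concavity is strict. With $u=m^{-1/2}$,
$$\frac{R(m)}{\sqrt m}=\int_0^\infty\exp\Big(-y^2\int_0^1\frac{t\,dt}{1+tuy}\Big)dy.$$
This increases with $u$. It is smooth on $[0,1]$, because each derivative of the integrand is bounded by a polynomial times $e^{-y}$. ∎

All the proofs use the probability law
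$$Q_j(A,z)=\frac{M(A,z)}{j!\,V_j},\qquad z\in[j]^n\text{ surjective}.$$
Under $Q_j$, the sizes have law proportional to $w$. Given $z$, the cells are independent. In a cell of size $m$, the number of edges has law
$$q_m(t)=\frac{h(t)h(m-t)}{h(m)R(m)},$$
and the edges are placed uniformly.

The sequence $h$ is decreasing and log-convex, and $h(t)\asymp(t+1)^{-1/2}$. This has the following consequences.

- **(Q1)** The law $q_m$ is symmetric and increases with $|t-m/2|$. By comparison with the uniform law, each of the events $\hat p\le1/4$ and $\hat p\ge3/4$ has probability at least $1/4$. Likewise, two given entries of a cell differ with probability at most $1/3$.
- **(Q2)** We have $q_m(t)\asymp((t+1)(m-t+1))^{-1/2}$. So $I$ consecutive integers have mass at most $C\sqrt{I/m}$. Also $q_m\le C\int\mathrm{Bin}(m,p)\,\nu(dp)$, where $\nu=\mathrm{Beta}(1/2,1/2)$. By Stirling's formula, $\hat p$ converges in law to $\nu$.

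By Lemma A.1, there is a bounded function $f$ such that
$$\log w(x)=-\log h(n)+\frac j2\sum_a\log x_a+\sum_af(x_a)+\frac12\sum_{a,b}\psi(x_ax_b).\tag{A.2}$$
Call a positive weight $v$ on $\mathcal X_j$ *regular* if changing two coordinates changes $\log v(x)-\frac j2\sum_a\log x_a$ by at most $Cj$. Since $\psi$ is bounded on $[1,\infty)$, the weight $w$ is regular.

**Lemma A.2.** *Let $s=n/j$ and $K\ge2$. Under a normalized regular weight, $x\in[s/K,Ks]^j$ except with probability $(C/K)^{j/2}$.*

*Proof.* If $x_a>Ks$, move $\lfloor Ks/2\rfloor$ nodes from $a$ to a class $b$ with $x_b\le s$. If $x_b<s/K$, move $\lfloor s/2\rfloor$ nodes to $b$ from a class $a$ with $x_a\ge s$. Either move multiplies $x_ax_b$ by at least $K/4$, and is injective for fixed $a,b$. The probability is therefore at most $2j^2e^{Cj}(4/K)^{j/2}$. ∎

**Lemma A.3.** *(a) For $j\le k\le n$,*
$$b_{jk}:=\frac{k!\,V_j}{j!\,V_k}\le\Big(\frac C{\sqrt n}\Big)^{k-j}.$$
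*(b) For $j\le cn$, we have $(cn/j)^{j+3/2}\le V_{j+1}/V_j\le(Cn/j)^{j+3/2}$.*

*Proof.* (a) Let $j<n$. A largest class $a$ has $x_a\ge\max(2,n/j)$. Move one of its nodes to a new last class. For each old class $b\ne a$, the weight gains the factor
$$\frac{R((x_a-1)x_b)\,R(x_b)}{R(x_ax_b)}\ge\sqrt2.$$
The remaining factors contribute at least $R(x_a-1)/(2e)\ge c\sqrt{n/j}$. The map is at most $j$-to-one. Hence $b_{j,j+1}\le Cj^{7/2}2^{-j/2}n^{-1/2}\le Cn^{-1/2}$. Multiplying these bounds gives (a).

(b) Put $s=n/j$. By Lemma A.2, under both $Q_j$ and $Q_{j+1}$ all sizes are of order $s$ with probability at least $1/2$. For such a vector in $\mathcal X_j$, split the last class into two parts of order $s$. This multiplies $w$ by $s^{j+1/2}e^{O(j)}$. When $s$ is large, the number of choices for the sizes of the parts is of order $s$. Splitting gives the lower bound, and merging the last two classes gives the upper bound. ∎

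The next lemma controls the sum over labelings in the marginal likelihood. For a partition $\sigma$ with blocks labeled by $[j]$, put
$$\lambda_e(p)=e^{-x_e\mathrm{KL}(\hat p_e\|p)},\qquad\Xi(A,\sigma)=\sup_P\sum_{\tau}\prod_e\lambda_e(P_{\tau e})\in[1,j!],$$
where $\tau$ runs over the permutations of $[j]$. Pinsker's inequality gives
$$\lambda_e(p)\lambda_{e'}(p)\le\exp\big(-\min(x_e,x_{e'})(\hat p_e-\hat p_{e'})^2\big).\tag{A.3}$$

**Lemma A.4.** *For $k\le n$,*
$$L_k(A)\le\sum_{j\le k}\binom kj\sum_{|\sigma|=j}M(A,\sigma)\,\Xi(A,\sigma).\tag{A.4}$$
*Moreover, $\max_{j\le n}\|\Xi-1\|_{L^2(Q_j)}\to0$.*

*Proof.* Group the labelings by their partition and by the set of labels they use. Bounding $\prod_i\pi_{z_i}$ by its maximum gives (A.4).

For a given $P$, permute its indices so that $\tau=\mathrm{id}$ gives the largest term of the sum defining $\Xi$. Every other term is at most its geometric mean with that one. By (A.3),
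$$\Xi-1\le\sum_{\tau\ne\mathrm{id}}\varepsilon_\tau,\qquad\varepsilon_\tau=\prod_e\exp\Big(-\tfrac12\min(x_e,x_{\tau e})(\hat p_e-\hat p_{\tau e})^2\Big).$$
This bound no longer involves $P$.

We now count as in the asymmetry argument of Erdős and Rényi (1963). If $\tau$ moves $i$ labels, it moves at least $i(j-2)/2$ off-diagonal cells. At least a third of these can be chosen so that the sets $\{e,\tau e\}$ are disjoint. Given $z$, the corresponding factors are independent. By (Q1), each is at most $e^{-1/8}$ with probability at least $1/8$, so its mean is at most an absolute constant $\gamma<1$. Since $\varepsilon_\tau\le1$,
$$\|\Xi-1\|_2\le\sum_{\tau\ne\rm id}(\mathbb E\varepsilon_\tau)^{1/2}\le\sum_{i=2}^j\big(j\gamma^{(j-2)/12}\big)^i.$$
This tends to zero as $j\to\infty$, uniformly in $n$.

For fixed $j$, all $x_e$ diverge in probability, and the $\hat p_e$ converge to independent variables with law $\nu$. Every $\tau\ne\mathrm{id}$ moves a diagonal cell, so $\mathbb E\varepsilon_\tau\to0$. ∎

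Let $\Delta_{il}=\sum_{u\ne i,l}|A_{iu}-A_{lu}|$. Let $\bar d_a$ be the average degree in class $a$.

**Lemma A.5.** *(a) With $Q_j$-probability at least $1-Ce^{-cj}$, all classes have size at most $Cn/j$, and for all $i\ne l$,*
$$\Delta_{il}\le0.4n\ \text{ if }z_i=z_l,\qquad\Delta_{il}\ge0.45n\ \text{ if }z_i\ne z_l.$$
*(b) Except with negligible probability, every node $i$ has degree within $n^{0.6}$ of $\bar d_{z_i}$. Given $z$ and the off-diagonal counts, the $\bar d_a$ are independent. If $x_a\ge n^{0.9}$, then $\bar d_a$ falls in any given interval of length $O(n^{0.6})$ with conditional probability $O(n^{-0.15})$.*

*Proof.* Condition on $z$ and all the counts, and reveal the entries of two rows one at a time. At each step, the two possible conditional laws can be coupled to differ by a transposition within a cell. By Azuma's inequality, a degree, or any partial sum of $\Delta_{il}$, deviates by $t$ from its conditional mean with probability at most $2e^{-ct^2/n}$. This proves the first claim of (b). The others follow from (Q2), since $\bar d_a=(2o_{aa}+\sum_{b\ne a}o_{ab})/x_a$.

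For (a), we may take $j$ large and, by Lemma A.2, fix $z$ with sizes at most $Cn/j$. Discard from $\Delta_{il}$ the nodes of classes $z_i$ and $z_l$. There are at most $n/100$ of them.

Given the counts, the mean of what remains depends only on $(z_i,z_l)$. It is a sum over the other classes $b$ of independent variables in $[0,x_b]$. By (Q1), their means are $x_b/2$ if $z_i\ne z_l$, and at most $x_b/3$ otherwise. By Hoeffding's inequality, the sum deviates by $n/100$ with probability at most $2e^{-cj}$. Apply the Azuma bound with $t=n/100$, and take union bounds over pairs of classes and pairs of nodes. ∎

## B The normalizing constant

*Proof of Theorem 3.1.* (i) By Lemma A.3(a),
$$\frac{\mathcal C_{\rm NMCL}(n,k)}{k!}=\sum_{j\le k}\frac{V_j}{(k-j)!}\sim V_k.$$
Summing (A.4) over $A$ gives
$$\mathcal C_{\rm NML}(n,k)\le V_k\sum_{j\le k}b_{jk}\,\mathbb E_{Q_j}\Xi=(1+o(1))V_k.$$

Conversely, $L_k(A)\ge M(A,\sigma)$ whenever $|\sigma|=k$. So any rule $\hat\sigma(A)$ for recovering the partition gives
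$$\mathcal C_{\rm NML}(n,k)\ge V_k\,Q_k(\hat\sigma(A)=\sigma).$$
By passing to subsequences, it suffices to treat $k\to\infty$ and fixed $k$. If $k\to\infty$, group $i$ with $l$ when $\Delta_{il}\le0.4n$. If $k$ is fixed, group them when their degrees differ by at most $2n^{0.6}$, in the spirit of Channarond et al. (2012). By Lemmas A.2 and A.5, the rule succeeds with probability tending to one.

(ii) When all $x_a\to\infty$,
$$w(x)\sim\sqrt{2\pi n}\,(2\pi)^{-k/2}(\pi/2)^{k(k+1)/4}2^{-k/2}\prod_ax_a^{k/2}.$$
By (A.2), the two sides are always within a constant factor. The resulting Riemann sum converges to a Dirichlet integral:
$$\sum_{x\in\mathcal X_k}\prod_ax_a^{k/2}\sim n^{k^2/2+k-1}\,\frac{\Gamma(k/2+1)^k}{\Gamma(k(k+2)/2)}.$$

(iii) Let $L_\infty(A)$ be the supremum of the likelihood over graphons. For $k\ge n$, the partition into singletons gives $n^{-n}\le L_k(A)\le L_\infty(A)$. It remains to show that $\mathbb EL_\infty(A)\le(1+o(1))n^{-n}$ when $A\sim G(n,1/2)$.

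The inducibility $\mathrm{ind}(A)$ is the limiting maximum density of induced copies of $A$ in large graphs. Sampling a large graph from a graphon shows that
$$L_\infty(A)\le|\mathrm{Aut}(A)|\,\mathrm{ind}(A)/n!.$$
Yuster (2019, Section 3 and Theorem 3) defines *strongly asymmetric* graphs by five conditions. He proves that they have trivial automorphism group and inducibility at most $(1+o(1))n!/n^n$, uniformly.

The proof of his Theorem 4 and its lemmas shows that conditions 1, 2, 4 and 5 fail in $G(n,1/2)$ with probability at most $e^{-cn}$. Condition 3 asks for a set of at most $3\log_2n$ nodes on which all other nodes have distinct neighborhoods. It follows from condition 2, under which two nodes agree on at most $0.55n$ others. Indeed, a random set fails with probability at most $n^2\,0.55^{\lfloor3\log_2n\rfloor}<1$.

Hence $L_\infty\le(1+o(1))n^{-n}$ outside an event of probability $e^{-cn}$. We must still bound the contribution of that event.

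Put $m=\lceil5\log_2n\rceil$ and $n'=n-m$. For $U\subseteq[m]$, let $N_U$ count the nodes outside $[m]$ whose neighborhood in $[m]$ is $U$. Under any graphon, these neighborhoods are i.i.d. given the latent variables of $[m]$. So
$$L_\infty(A)\le\prod_U(N_U/n')^{N_U}.$$
Under $G(n,1/2)$, add the nodes one at a time. A new node leaves $\prod_UN_U^{2N_U}$ unchanged unless it repeats a neighborhood. A repeat has probability at most $n^{-4}$ and multiplies the product by at most $e^2n^2$. Therefore
$$\|L_\infty\|_2\le2(n')^{-n'}\le2(en)^mn^{-n}.$$
By the Cauchy–Schwarz inequality, the exceptional event contributes $o(n^{-n})$. ∎

We record the following consequence of (i) and (A.4):
$$\mathrm{NML}_k(A)\le2\sum_{j\le k}\frac{b_{jk}}{V_j}\sum_{|\sigma|=j}M(A,\sigma)\,\Xi(A,\sigma).\tag{B.1}$$

## C Non-overestimation and non-underestimation

We prove Theorem 3.2, treating both kinds of error together. Write $\pi,S,\rho$ for $\pi_0,S_0,\rho_n$, and $\mathbb P_0$ for the true law. Put $D=D_{k_0}$ and $B=D+3$. Constants may depend on $(\pi,S)$, and on $j$ when $j$ is fixed.

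It suffices to prove the error bound for large $n$ along every sequence with $n\rho\to\infty$. If no $d_0$ existed, the counterexamples would form such a sequence. All $o(\cdot)$ terms below are uniform over the graphs and parameters in question.

If $\hat k_m(A)=k$ and $m\ge k_0$, then $\mathbb P_0(A)\le L_{k_0}(A)\le Cn^D\,\mathrm{NML}_k(A)$. This change of measure is standard; see Gassiat and Boucheron (2003) and Cerqueira and Baptistão (2026). We apply it only on a set $T$ of likely graphs. By (B.1) and Lemma A.3,
$$\mathbb P_0(\hat k_m\ne k_0)\le\mathbb P_0(T^c)+Cn^D\Big(n^{-5/2}Q_{k_0}(T)+\sum_{j\le m,\ j\ne k_0}\mathbb E_{Q_j}[\Xi\mathbf 1_T]\Big).\tag{C.1}$$
To cancel the factor $n^D$, the set $T$ must determine the true parameters at the parametric rate, even when the labels cannot be recovered exactly.

### C.1 Typical graphs

Put
$$\omega(u,v)^2=\frac{\log(en/\max(u,v))}{\min(u,v)},\qquad\text{so that}\qquad uv\,\omega(u,v)^2\le n.$$
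Consider sets $U,V$ contained in classes $a,b$ of $z$, either equal or disjoint, and spanning at least one pair of nodes. Call $A$ *typical for $(z,P)$* if, for all such sets, the edge density satisfies
$$\big|\sqrt{\hat p(U,V)}-\sqrt{P_{ab}}\big|\le C_0\,\omega(|U|,|V|).$$
For $m$ Bernoulli trials, Chernoff's bound gives $\mathbb P(|\sqrt{\hat p}-\sqrt p|\ge t)\le2e^{-mt^2}$. There are at most $e^{2u\log(en/u)}$ pairs of sets with sizes $u\ge v$. So for large $C_0$, a graph generated from $(z,P)$ is typical except with probability $n^{-2B}$.

Fix $j$. Say that $(x,P)$ is *close through* $\phi:[j]\to[k_0]$ if
$$\sum_{a:\phi a=c}x_a=n\pi_c+o(n)\ \text{ for all }c,\qquad\sum_{a,b}x_ax_b|P_{ab}-\rho S_{\phi a,\phi b}|=o(\rho n^2).$$
Suppose this holds and $A$ is typical for $(z,P)$. Put $Z^\circ=\phi\circ z$. Split arbitrary sets $U,V$ into $U\cap V$, $U\setminus V$, $V\setminus U$, and then by classes. This gives
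$$\max_{U,V\subseteq[n]}\Big|\sum_{i\in U,\,l\in V}(A_{il}-\rho S_{Z_i^\circ Z_l^\circ})\Big|=o(\rho n^2).\tag{C.2}$$

**Lemma C.1.** *Let $Z$ have class sizes $n\pi+o(n)$, and let $z\in[j]^n$ be surjective. Suppose that $A$ is typical for both $(Z,\rho S)$ and $(z,P)$. Let $\phi a$ be the most frequent $Z$-label in class $a$. Then*
$$\big|\sqrt{P_{ab}}-\sqrt{\rho S_{\phi a,\phi b}}\big|\le C\omega(x_a,x_b).\tag{C.3}$$
*Moreover, $Z$ and $\phi\circ z$ differ at $o(n)$ nodes, and $(x,P)$ is close through $\phi$. In particular, $j\ge k_0$.*

*Proof.* The nodes of class $a$ with $Z$-label $\phi a$ form a set of size at least $x_a/k_0$. Applying both typicality assumptions to these sets gives (C.3). If $a=b$ and the set is a singleton, (C.3) is trivial.

Suppose that class $a$ contains a positive fraction of all nodes with a label $c\ne\phi a$. For each $c'$, some class $b$ contains a positive fraction of all nodes with label $c'$. Then $\sqrt{\rho S_{cc'}}$ and $\sqrt{\rho S_{\phi a,c'}}$ are both within $O(n^{-1/2})=o(\sqrt\rho)$ of $\sqrt{P_{ab}}$. This contradicts the distinctness of the rows of $S$.

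Finally, (C.3) gives $x_ax_b|P_{ab}-\rho S_{\phi a,\phi b}|\le C(\sqrt\rho\,n^{3/2}+n)=o(\rho n^2)$. ∎

### C.2 Statistics that determine the parameters

We use local maxima of modularity-type scores; compare Bickel and Chen (2009). For $\theta=(J,\eta)$, with $J$ a symmetric $k_0\times k_0$ matrix and $\eta\in\mathbb R^{k_0}$, put
$$\Phi_\theta(A,\zeta)=\sum_{i<l}J_{\zeta_i\zeta_l}A_{il}+n\rho\sum_i\eta_{\zeta_i},\qquad g_\theta(c,c')=\sum_b\pi_bJ_{c'b}S_{cb}+\eta_{c'}.$$
Call $\theta$ *stable* if $g_\theta(c,c)>g_\theta(c,c')$ for all $c'\ne c$. This is an open condition. It holds for $J=S$ and $\eta_c=-\frac12\sum_b\pi_bS_{cb}^2$, where the difference equals $\frac12\sum_b\pi_b(S_{cb}-S_{c'b})^2$. We can therefore fix a basis of the space of all $\theta$ that consists of stable vectors.

Let $H(A;Z^\circ)$ be the vector, indexed by this basis, with entries
$$H_\theta(A;Z^\circ)=\max\{\Phi_\theta(A,\zeta):\ \zeta\text{ differs from }Z^\circ\text{ at no more than }\delta_0n\text{ nodes}\}.$$
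Under (C.2), changing $t$ labels of $Z^\circ$ changes $\Phi_\theta$ by at most $-cn\rho t+C\rho t^2+o(\rho n^2)$. Fix $\delta_0$ small. Then every maximizer differs from $Z^\circ$ at $o(n)$ nodes. By (C.2), these nodes meet $o(\rho n^2)$ edges.

Write $\mu_\phi(x,P)=\mathbb E_{z,P}H(A;\phi\circ z)$, where the expectation is conditional on labels $z$ with sizes $x$.

**Lemma C.2.** *Let $(x,P)$ and $(x',P')$ be close through $\phi$. Let $\mathcal R$ contain one class from each fiber of $\phi$, of size at least $cn$ in both. Suppose that the two parameters differ only in the coordinates $x_a$ and $P_{ab}$ with $a,b\in\mathcal R$. Then*
$$|\mu_\phi(x,P)-\mu_\phi(x',P')|\asymp n\rho|x-x'|+n^2|P-P'|.$$

*Proof.* First move $P$ linearly to $P'$. Then pass from $x$ to $x'$ by moving $|x-x'|_1/2$ nodes one at a time. All intermediate parameters are close through $\phi$. Fix a basis vector $\theta$, and let $\zeta$ be a uniformly chosen maximizer for $A$.

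*Changing a probability.* Let $e=\{a,b\}$ with $a,b\in\mathcal R$. The derivative of $\mathbb EH_\theta$ in $P_e$ is the sum, over pairs $il$ in the cell, of the expected effect of inserting the edge $il$. Use the maximizer of one graph as a competitor for the other. This shows that the expected effect lies between
$$\mathbb E[J_{\zeta_i\zeta_l}\mid A_{il}=0]\quad\text{and}\quad\mathbb E[J_{\zeta_i\zeta_l}\mid A_{il}=1].$$
The nodes where $\zeta\ne\phi\circ z$ meet $o(n^2)$ non-edges and $o(\rho n^2)$ edges in expectation. Also $P_e\asymp\rho$ and $1-P_e\asymp1$. Hence the derivative is $x_e(J_{\phi a,\phi b}+o(1))$.

*Moving a node.* Move node $i$ from $a$ to $a'$, both in $\mathcal R$, and put $c=\phi a$ and $c'=\phi a'$. Obtain $A'$ by resampling row $i$ independently. If $A$ is typical, then $\zeta$ with its $i$th label set to $c'$ is admissible for $A'$. So the increase in $H_\theta$ is at least
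$$\Big[\sum_lJ_{c'\zeta_l}A'_{il}+n\rho\eta_{c'}\Big]-\Big[\sum_lJ_{\zeta_i\zeta_l}A_{il}+n\rho\eta_{\zeta_i}\Big].$$
Atypical graphs affect the expectations by $O(n^{2-2B})$.

The new row is independent of $\zeta$, and closeness gives $\sum_bx_b|P_{a'b}-\rho S_{c',\phi b}|=o(n\rho)$. So the first bracket has mean $n\rho(g_\theta(c',c')+o(1))$. By symmetry, the second bracket has the same mean as its average over all nodes of class $a$. By (C.2), this mean is $n\rho(g_\theta(c,c)+o(1))$. The reverse move gives the opposite inequality. Thus $\mathbb EH_\theta$ changes by $n\rho(g_\theta(c',c')-g_\theta(c,c)+o(1))$.

Up to an error $o(n\rho|x-x'|+n^2|P-P'|)$, the total change is therefore
$$\sum_{e=\{a,b\}\subseteq\mathcal R}x_eJ_{\phi a,\phi b}(P'_e-P_e)+n\rho\sum_{a\in\mathcal R}g_\theta(\phi a,\phi a)(x'_a-x_a).$$
This is a linear form in $\theta$, so its values on the basis control its norm. Its restriction to $J=0$ controls $n\rho|x-x'|$. Its restriction to $\eta=0$ then controls $n^2|P-P'|$. The upper bound is immediate. ∎

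### C.3 The set $T$

Put $t_n=n\sqrt\rho\log n$. We use the following concentration fact. Suppose that the edges are independent, with expected number $O(\rho n^2)$, and that flipping one edge changes a statistic by $O(\Lambda)$. Its Doob martingale then has increments $O(\Lambda)$ and predictable variation $O(\Lambda^2\rho n^2)$. By Freedman's (1975) inequality, the statistic is within $\Lambda t_n$ of its mean except with negligible probability.

When $k_0=1$, also put $p=\rho S$, $d=(n-1)p$, $\Lambda=\sqrt d\,n^{0.03}$, and
$$W=\sum_i\min\{(\deg i-d)^2,\Lambda^2\}.$$

Let $T$ be the set of graphs $A$ for which some labeling $Z$, with sizes $y$ satisfying $|y-n\pi|_\infty\le\sqrt n\log n$, has the following properties.

- **(T1)** $A$ is typical for $(Z,\rho S)$.
- **(T2)** $|H(A;Z)-\mu_{\rm id}(y,\rho S)|\le t_n$.
- **(T3)** All degrees and all $\Delta_{il}$ are within $n^{0.6}$ of their means under $(Z,\rho S)$.
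- **(T4)** If $k_0=1$, then $|W-\mathbb E_0W|\le\Lambda t_n$.

The set $T$ is invariant under permutations of the nodes, and $\mathbb P_0(T^c)\le n^{-2}$.

**Proposition C.3.** *Fix $j$. If $j<k_0$, then $Q_j(T)\le Cn^{-B}$. If $j\ge k_0$, then*
$$Q_j(T)\le Cn^{-B}+n^{-D-(p_j-p_{k_0})/2+o(1)}.$$
*For $(k_0,j)=(1,2)$, the last term can be multiplied by $n^{-0.01}$.*

*Proof.* By (Q2), (A.2) and Theorem 3.1(ii),
$$Q_j(T)\le Cn^{-(j-1)}\sum_{x\in\mathcal X_j}\prod_a\Big(\frac{x_a}n\Big)^{j/2}\int\mathbb P_{z,P}(T)\,\nu^{\otimes p_j}(dP).\tag{C.4}$$
Call $(x,P)$ *compatible* if $\mathbb P_{z,P}(T)>n^{-B}$. The other parameters contribute $O(n^{-B})$.

For a compatible parameter, some $A\in T$ is typical for $(z,P)$. By Lemma C.1, $j\ge k_0$ and the expected number of edges is $O(\rho n^2)$. We may therefore choose $A$ so that also $|H(A;\phi\circ z)-\mu_\phi(x,P)|\le t_n$ for every $\phi$.

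Take $\phi$ from Lemma C.1. The centers $Z$ and $\phi\circ z$ differ at $o(n)$ nodes, and the maximizers for each lie within $o(n)$ of it. So $H(A;Z)=H(A;\phi\circ z)$, and
$$|\mu_\phi(x,P)-\mu_{\rm id}(y,\rho S)|\le2t_n.$$

Cover the range of $y$ by $O((\sqrt{n\rho}\log n)^{k_0-1})$ boxes of side $\rho^{-1/2}$. By Lemma C.2, $\mu_{\rm id}(y,\rho S)$ varies by $O(t_n)$ on each box. Fix a box, the map $\phi$, and a set $\mathcal R$ consisting of a largest class in each fiber. Call a coordinate *free* if it involves a class outside $\mathcal R$.

Given the free coordinates, Lemma C.2 shows that any two compatible parameters of this kind satisfy
$$|x-x'|\le C\rho^{-1/2}\log n,\qquad|P-P'|\le C\sqrt\rho\,\frac{\log n}n.$$
The density of $\nu$ near the entries of $\rho S$ is $O(\rho^{-1/2})$. Summing over boxes, the non-free coordinates thus contribute at most $n^{(k_0-1)/2-p_{k_0}+o(1)}$.

By (C.3), a free entry $P_{ab}$ lies in a set of $\nu$-measure at most
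$$C\sqrt{\frac{\log n}n}\prod_{c\in\{a,b\}\setminus\mathcal R}\Big(\frac n{x_c}\Big)^{1/2}.$$
This set can be chosen to depend only on $\phi$ and the free sizes. Each class belongs to $j$ cells, so the product in (C.4) cancels the factors $(n/x_c)^{1/2}$. There are at most $n^{j-k_0}$ choices of free sizes. The total exponent of $n$ is
$$-(j-1)+(j-k_0)+\frac{k_0-1}2-p_{k_0}-\frac{p_j-p_{k_0}}2=-D-\frac{p_j-p_{k_0}}2.$$

Finally, let $(k_0,j)=(1,2)$ and $\mathcal R=\{1\}$. Restricting to $x_2<n^{0.99}$ gains the factor $n^{-0.01}$ in the count above.

If $x_2\ge n^{0.99}$, then (C.3) gives $n|P_e-p|\le C\sqrt d\,n^{0.02}$. By Bernstein's inequality, the truncation in $W$ changes its mean by $o(1)$ under both laws. With $d_a$ the expected degree in class $a$,
$$\mathbb E_{z,P}W-\mathbb E_0W=\sum_ax_a(d_a-d)^2+2(1-2p)\sum_ex_e(P_e-p)-2\sum_ex_e(P_e-p)^2+o(1).$$
By compatibility, (T4) and concentration, the left side is $O(\Lambda t_n)$. For $k_0=1$, (T2) controls the number of edges, so the second sum is $O(t_n)$. The third is $O(dn^{0.04})$. Hence $x_2(d_2-d)^2\le dn^{0.54}$.

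Given $x$ and $P_{22}$, this confines $P_{12}$ to an interval of length $O(\sqrt d\,n^{-1.225})$. If $d\le n^{0.1}$, the interval has $\nu$-measure $O(n^{-0.58})$. If $d>n^{0.1}$, then $P_{12}\sim p$ and the measure is $O(n^{-0.725})$. Either bound gains more than $n^{-0.01}$ over the one used above. ∎

**Proposition C.4.** *There is a constant $j_1$ such that $Q_j(T)\le n^{-2B}$ for all $j_1\le j\le n-1$.*

*Proof.* First let $j\le\log^2n$. By Lemma A.2, all classes have size at least $n^{0.9}$, except with probability $(Cn^{-0.05})^{j/2}$. On $T$, every degree is within $2n^{0.6}$ of one of the $k_0$ numbers $n\rho(S\pi)_c$. By Lemma A.5(b), this has probability at most $(Cn^{-0.15})^j$, up to a negligible term. The claim follows for $j\ge j_1$.

Now let $\log^2n<j\le n-1$. The event in Lemma A.5(a) fails with negligible probability. On that event, some pair has $\Delta_{il}\le0.4n$, because $j<n$. Also, only $O(n^2/j)$ pairs have $\Delta<0.45n$. But on $T$, property (T3) gives $\Delta\le0.41n$ for all pairs with the same two $Z$-labels as $i,l$. There are at least $cn^2$ such pairs, so the two events are disjoint. ∎

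*Proof of Theorem 3.2.* In (C.1), use $\Xi\le j!$ and Proposition C.3 for $j<j_1$. For $j\ge j_1$, use the Cauchy–Schwarz inequality, Lemma A.4 and Proposition C.4. If $j>k_0$, then $(p_j-p_{k_0})/2\ge3/2$, except for $(k_0,j)=(1,2)$, where it equals one. So the error probability is at most $n^{-1.01+o(1)}$. This proves (i).

For (ii), only the term $j=n$ is new. Under $Q_n$ the graph is $G(n,1/2)$, which is an SBM with one class. Apply Lemma C.1 to this model. If $k_0\ge2$, or if $k_0=1$ and $\rho S$ stays away from $1/2$, it gives $Q_n(T)\le n^{-2B}$. The bound of (i) then holds for $\hat k_n$. This covers $\rho\le1/4$, and $\rho=1$ with $S\ne(1/2)$.

Suppose finally that the model is $G(n,1/2)$, and put $N=\binom n2$. By Theorem 3.1, $\mathrm{NML}_n(A)\ge(1-o(1))2^{-N}$ for every $A$. On the other hand,
$$\mathrm{NML}_1(A)=\frac{2^{-N}e^{N\,\mathrm{KL}(\hat p\|1/2)}}{R(N)}=O_{\mathbb P}(2^{-N}/n).$$
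Together with (i), this gives $\mathbb P(\hat k_n=n)\to1$. ∎

## D A growing number of communities

We prove Theorem 3.3. All probabilities are conditional on $Z$, and $\mathbb P_0$ now denotes the conditional law. "With high probability" means with probability tending to one. Constants $c,C$ depend only on $\delta$ and $K$. We choose $\epsilon$ small, then $\epsilon'\ll\epsilon$, then $\alpha\ll\epsilon'$.

Put $s=n/k_0$. Let $\sigma_0$ be the true partition, $M_0=M(A,\sigma_0)$, and $P^0_{il}=(P_0)_{Z_iZ_l}$. We show that, with high probability,
$$\Xi(A,\sigma_0)\le C^{k_0},\qquad\sum_{\sigma\ne\sigma_0}\frac{M(A,\sigma)\,\Xi(A,\sigma)}{V_{|\sigma|}}=o\Big(\frac{M_0}{V_{k_0}}\Big).\tag{D.1}$$
This suffices. By Lemma A.3, $b_{k_0k}\le(C\alpha)^{k_0}$ for $k>k_0$. So (B.1) and (D.1) give $\max_{k\ne k_0}\mathrm{NML}_k(A)=o(M_0/V_{k_0})$. By Theorem 3.1, $\mathrm{NML}_{k_0}(A)\ge M_0/(2V_{k_0})$.

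For a partition $\sigma$, let $\sigma'$ be its common refinement with $\sigma_0$, and put $r=|\sigma'|-k_0$. Let $d$ be the least number of nodes whose removal leaves every block of $\sigma$ inside a true community. Then $|\sigma|\le|\sigma'|\le|\sigma|+d$, and $\sigma=\sigma_0$ exactly when $r=d=0$.

Let $\ell(\sigma)$ be the maximum log-likelihood of $A$ given $\sigma$. Let $X^\sigma$ be the $n\times n$ matrix of fitted probabilities, with zero diagonal.

**Step 1: mixing communities.** Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on the true communities. For row $i$, the variable $\|\Pi A_i-P_i^0\|^2$ has mean at most $k_0+1$ and bounded differences. With high probability it is at most $\delta n/100$ for all $i$. The same bound then holds with $X_i^{\sigma'}$ in place of $A_i$. Indeed, $\Pi X_i^{\sigma'}$ is the average of $\Pi A_u$ over the $\sigma'$-block of $i$.

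A maximal matching provides at least $d/2$ disjoint pairs $\{i,l\}$ that share a block of $\sigma$ but not a community. For each such pair,
$$\|X_i^\sigma-X_l^\sigma\|\le\sqrt2,\qquad\|X_i^{\sigma'}-X_l^{\sigma'}\|\ge0.8\sqrt{\delta n}.$$
Pinsker's inequality gives $\ell(\sigma')-\ell(\sigma)\ge\|X^{\sigma'}-X^\sigma\|_F^2\ge cnd$. Passing from $\sigma'$ to $\sigma$ multiplies the label factor $\prod_a(x_a/n)^{x_a}$ by at most $(en)^d$. Therefore, simultaneously for all $\sigma$,
$$M(A,\sigma)\le e^{-cnd}M(A,\sigma').\tag{D.2}$$
Given $\sigma'$ and $d$, there are at most $n^{2d}$ choices of $\sigma$, since it arises from at most $d$ mergers.

**Step 2: splitting communities.** Let $j=k_0+r\le\epsilon n$ with $r\ge1$. Put $\kappa=p_j-p_{k_0}$, so that $rj/2\le\kappa\le rj$. Let $Y_j$ be the sum of $M(A,\sigma')/M_0$ over all refinements $\sigma'$ of $\sigma_0$ with $j$ blocks.

For such a refinement,
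$$\ell(\sigma')-\ell(\sigma_0)\le G:=\sum_ex_e\,\mathrm{KL}(\hat p_e\|P^0_e).$$
The sum runs over the cells of $\sigma'$ that come from subdivided cells of $\sigma_0$. There are at most $2\kappa$ of them, and they are independent.

For a cell of size $m$ and $0<\beta\le1$,
$$\mathbb Ee^{(1-\beta)m\mathrm{KL}(\hat p\|p)}=\sum_t\frac{h(t)h(m-t)}{h(m)}e^{-\beta m\mathrm{KL}(t/m\|p)}\le\frac C{\sqrt\beta}.\tag{D.3}$$
To see this, bound the terms with $t\le m/2$ by $C(t+1)^{-1/2}e^{-\beta(\sqrt t-\sqrt{mp})^2}$, and group them by $\lfloor\sqrt t\rfloor$. The other terms are symmetric.

Each refinement arises from $r$ binary splits, so there are at most $(j2^{Ks})^r$ of them. By (D.3) with $\beta=1/2$, with high probability $G\le Cr(j+s)$ for all refinements and all $r$. Taking instead $\beta=j/(j+s)$ gives
$$\mathbb E\big[e^G\,\mathbf 1\{G\le Cr(j+s)\}\big]\le\big(C(1+s/j)\big)^\kappa.$$

The ratios of label factors sum, over all refinements, to at most $(jR(Ks))^r\le C^\kappa(n/j)^{r/2}$. By Lemma A.3(b), $V_j/V_{k_0}\ge(cn/j)^{\kappa+r/2}$. So the truncated mean of $Y_jV_{k_0}/V_j$ is at most
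$$\big(C(j+s)/n\big)^\kappa\le(C\epsilon)^\kappa.$$
Here we used $s/n=1/k_0\to0$. By Markov's inequality with an extra factor $2^\kappa$, with high probability
$$Y_j\le(C\epsilon)^{rj/2}\,V_j/V_{k_0}\qquad\text{for all }k_0\le j\le\epsilon n.\tag{D.4}$$

**Step 3: permuting labels.** We claim that, with high probability, for every $\sigma$ with $j$ blocks,
$$\Xi(A,\sigma)\le C^{j(1+r+d)}.\tag{D.5}$$
If $r+d\ge\log k_0$, this follows from $\Xi\le j!$ and $j\le k_0+r$.

Otherwise, call a community *intact* if it is a block of $\sigma$. All but $2\log k_0$ communities are intact, and $\sigma$ has at most $2\log k_0$ other blocks. We use a distinguishing set, as in Babai (1980).

Put $m=\lceil\sqrt{k_0}\rceil$. Random selection and Hoeffding's inequality give a set $\mathcal S$ of $m$ communities with
$$\sum_{u\in\mathcal S}\big((P_0)_{au}-(P_0)_{a'u}\big)^2\ge\frac{\delta m}{2K}\qquad\text{for all }a\ne a'.$$
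Each off-diagonal cell of $\sigma_0$ has mean squared error at most $K^2\alpha^2$. A second application of Hoeffding's inequality shows that, with high probability,
$$\sum_{u\in\mathcal S}(\hat p_{au}-\hat p_{a'u})^2\ge cm\qquad\text{for all distinct }a,a'\notin\mathcal S.$$
This remains true, with a smaller $c$, for the intact part $\mathcal S'$ of $\mathcal S$.

In the sum defining $\Xi$, fix $\tau$ on $\mathcal S'$ and on the blocks that are not intact. There are at most $j^{m+2\log k_0}\le2^j$ choices. For a remaining block $a$ and an unused label $b$, put
$$v_{ab}=\prod_{u\in\mathcal S'}\lambda_{au}(P_{b,\tau u})\le1.$$
By (A.3), $v_{ab}v_{a'b}\le e^{-cm}$ for $a\ne a'$. So $\sum_av_{ab}\le1+k_0e^{-cm/2}\le2$. Bound all other factors $\lambda_e$ by one. The remaining sum is then at most $\prod_b\sum_av_{ab}\le2^j$. This proves (D.5), and with it the first part of (D.1).

**Step 4: partitions with $|\sigma|\le\epsilon'n$ and $d\le\epsilon n/2$.** Here $|\sigma'|\le\epsilon n$. By Lemma A.3(b),
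$$V_{|\sigma'|}/V_{|\sigma|}\le\exp\big(C\epsilon\log(1/\epsilon)\,nd\big).$$
For $\sigma\ne\sigma_0$ we have $1+r+d\le2(r+d)$. Combine (D.2), (D.4), (D.5) and the count in Step 1. If $\epsilon$ is small, these partitions contribute to the sum in (D.1) at most
$$\frac{M_0}{V_{k_0}}\sum_{(r,d)\ne(0,0)}e^{-cnd}\,2^{-rk_0}=o\Big(\frac{M_0}{V_{k_0}}\Big).$$

**Step 5: the remaining partitions.** We have $M_0\ge n^{-n}\mathbb P_0(A)$ and $\Xi\le n^n$. By Lemma A.3, every $V_j\ge1$, and $V_{k_0}\le e^{C\alpha n^2}$. So it suffices to show that, with high probability, the sum of $M(A,\sigma)/V_{|\sigma|}$ over the remaining partitions is at most $e^{-c'n^2}\mathbb P_0(A)$. Here $c'>0$ may depend on $\epsilon$ and $\epsilon'$, but not on $\alpha$.

*(a) Partitions with $|\sigma|\le\epsilon'n$ and $d>\epsilon n/2$.* For each of the at most $n^n$ partitions, $X^\sigma$ takes at most $\prod_e(x_e+1)\le e^{C\epsilon'n^2}$ values. By the matching of Step 1, each possible value $X$ satisfies $\|X-P^0\|_F^2\ge c\epsilon n^2$. The product law $\mathbb P_X$ therefore satisfies
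$$\mathbb E_0\sqrt{\mathbb P_X(A)/\mathbb P_0(A)}\le e^{-c\epsilon n^2}.$$
Markov's inequality and a union bound give the claim when $\epsilon'\ll\epsilon$.

*(b) Partitions with $|\sigma|=j>\epsilon'n$.* For given $j$, the sum is the marginal probability $Q_j(A)$. Let
$$T'=\Big\{A:\ \sum_{i<l}(P^0_{il}-\tfrac12)(A_{il}-\tfrac12)\ge\frac{\delta n^2}{20}\Big\}.$$
At most one community has its row at distance less than $\sqrt{\delta n}/2$ from the constant vector $1/2$. So the statistic has $\mathbb P_0$-mean at least $\delta n^2/10$, and $\mathbb P_0(T')\to1$.

It suffices to show that $Q_j(T')\le e^{-3c'n^2}$. The graphs in $T'$ with $Q_j(A)\ge e^{-2c'n^2}\mathbb P_0(A)$ then have $\mathbb P_0$-probability at most $e^{-c'n^2}$, and we can sum over $j$.

Let $t$ be a large integer constant. Moving $t$ nodes from a class of size at least $2t$ to a smallest class multiplies $w$ by at least $(c\epsilon't)^{j/2}\ge e^j$, by regularity. Suppose that the classes larger than $4t$ contain more than $\delta n/20$ nodes. Then $\sum_a(x_a-2t)_+\ge\delta n/40$, and each move lowers this quantity by at most $t$. So at least $\delta n/(40t)$ successive moves are possible. Such size vectors have total probability at most $2^ne^{-j\delta n/(40t)}$.

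For any other size vector, the pairs meeting a class larger than $4t$ contribute at most $\delta n^2/80$ to the statistic. Given $z$, the remaining cells contribute independent terms, centered by (Q1), with $\sum_ex_e^2\le16t^2n^2$. By Hoeffding's inequality, $T'$ has conditional probability at most $e^{-cn^2/t^2}$.

This proves (D.1), and hence Theorem 3.3. ∎
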